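# A SHARP THRESHOLD FOR EQUILIBRIUM COLLAPSE WITH TRUTHFUL AND STRATEGIC USERS IN DELEGATED MENU DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An assistant that builds a menu from user feedback may face both truthful and strategic users. When all users are strategic, its worst equilibrium is known to give only the non-adaptive value. We determine how far this collapse extends. Suppose the assistant reveals at most $k\ge2$ items in each of $T\ge2$ rounds, and that with probability $\theta<1$, independently of their preferences, the user always reports their current favorite. The collapse holds on every instance if and only if $\theta\le 1/(k(k+1)^{T-2})$. For every larger $\theta$ and every $\delta>0$, we construct an instance with strict preferences and a small welfare budget on which equilibria exist and every equilibrium has value above $1-\theta-\delta$. On the same instance, the non-adaptive value, the optimal value with only truthful users, and the best equilibrium value with only strategic users are all below $\delta$. The constant $1-\theta$ is optimal among instances that, like ours, have a reachable menu containing every type's favorite item.

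## 1 INTRODUCTION

Recommendation assistants serve users who treat feedback in different ways. One shopper clicks on the coat she likes best. Another chooses her clicks to influence what she will see next. The assistant observes the clicks, but not the reasoning behind them.

Anonymous (2027), henceforth the *source paper*, studies the two homogeneous populations in a model of *sequential delegated menu design*. The assistant reveals items irrevocably and maximizes its own payoff, subject to a bound on expected user regret. With strategic users, the worst equilibrium is worth exactly as much as ignoring feedback (its Theorem 5.1). Truthful feedback can be worth an unbounded factor more (its Theorem 5.2). In the other direction, a particular strategic equilibrium can beat truthful feedback, by $11/20$ to $29/60$ (its Proposition F.6).

We ask how many truthful users it takes to eliminate the collapse, and what the assistant can then be guaranteed. Our contributions are as follows.

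**(1) Collapse below a threshold (Section 3).** The worst-equilibrium value remains exactly non-adaptive whenever the truthful share is at most $1/(k(k+1)^{T-2})$. For $k=3$ and $T=2$, the dimensions of the source paper's real-data instances, a third of the users may be truthful.

**(2) An example above the threshold (Section 4.1).** For all $k,T\ge2$ and every larger share $\theta<1$, we construct an instance on which *every* equilibrium has value at least $1-\theta-\delta$, while either homogeneous population yields less than $\delta$. Payoffs lie in $[0,1]$. Thus two kinds of feedback that are almost worthless separately can together guarantee almost the maximum payoff.

**(3) Tightness (Section 4.2).** The threshold is exact, and $1-\theta$ cannot be improved when a zero-regret menu is reachable. With two rounds and unrestricted slates, $\Theta(1/\theta)$ types and items are necessary and sufficient for such an example.

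**Related work.** Three lines of work are closest.

*Communication with honest senders.* Adding honest or aligned senders to cheap talk (Crawford & Sobel, 1982) goes back to Sobel (1985) and Benabou & Laroque (1992). Chen (2011) uses honest senders and naive receivers to select among monotone equilibria of the Crawford–Sobel game; see also Chen et al. (2008). Those results fix a game and select one of its equilibria as the perturbation vanishes. We fix the truthful share and construct a game in which it forces a value far above every unperturbed equilibrium, without any refinement. Severinov & Deneckere (2006) study screening with some nonstrategic agents by a principal who can commit. Our assistant cannot.

*Hiding honest reports.* Nadendla et al. (2014) show that corrupting a fraction $(M-1)/M$ of sensors that send $M$-ary messages suffices to make those messages uninformative. Theorem 3.1 adapts this idea to adaptive queries, using a dominating distribution in the manner of Shtarkov (1987). Our main contribution is the converse. It needs a different argument, since the leakage of some information does not imply that every equilibrium has high value.

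*Delegation without commitment.* Mäkimattila & Shirakawa (2026) study repeated delegation to a strategic agent with a persistent type. Our construction borrows two ideas from the source paper: the conflict in its decoy-anchor instance, and the compensating lottery of its Appendix F.12. Imitation of a behavioral type is familiar from reputation models (Kreps & Wilson, 1982a), and we track continuation payoffs along a conversation as in Aumann & Hart (2003).

## 2 PRELIMINARIES

**Instances.** An instance has a finite item set $X$, a finite type set $\mathcal E$ with prior $p$, user utilities $U_\eta:X\to[0,1]$, an assistant utility $\tilde U_a:X\to[0,1]$, and a welfare budget $\epsilon\ge0$. From a nonempty menu $B$, type $\eta$ chooses its favorite $x^\star(B,\eta)$, with ties broken by a fixed priority order. Its *regret* is $\max_X U_\eta-U_\eta(x^\star(B,\eta))$. Arbitrary utilities fit the source paper's additive model with a single feature.

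**Interaction.** In each of $T\ge2$ rounds, the assistant adds a slate of at most $k$ new items to the menu, and the user reports an item of the accumulated menu. The first slate is nonempty, and later slates may be empty. The user finally takes their favorite item of the terminal menu, and the assistant receives its utility for that item. The last report affects nothing, so we omit it.

**Mixed population.** With probability $\theta$, independently of their type, the user is *truthful* and always reports their current favorite. Otherwise the user is *strategic*. The assistant observes neither the type nor the behavior.

**Definition 2.1 (Equilibrium).** *An equilibrium at share $\theta$ consists of an assistant policy $\pi$ and a reporting rule $\sigma$ for strategic users, both possibly randomized and history-dependent, such that:*

- **(i)** *expected regret over the whole population is at most $\epsilon$;*
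- **(ii)** *given $\sigma$, no policy satisfying (i) gives the assistant a higher expected payoff;*
- **(iii)** *at every reporting decision, every strategic type reports optimally against $\pi$.*

Write $\mathrm{OPT}^{\min}_\theta$ and $\mathrm{OPT}^{\max}_\theta$ for the infimum and supremum of the assistant's equilibrium payoff. This is the source paper's Definition 5.1 without the Markov restriction. Its Markov assessments are included: against a Markov opponent each player faces a finite Markov decision problem, in which history dependence gives no advantage.

**Benchmarks.** The truthful value is $\mathrm{OPT}=\mathrm{OPT}^{\max}_1$. The non-adaptive value $\mathrm{OPT}_{\mathrm{nf}}\le\mathrm{OPT}$ is the best payoff of a welfare-feasible lottery over reachable menus. Every such lottery can be implemented without using reports (source paper, Lemma F.2). We assume throughout that a welfare-feasible lottery exists. A menu is *zero-regret* if it contains every type's favorite item of $X$.

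## 3 EQUILIBRIUM COLLAPSE BELOW THE THRESHOLD

We first ask when strategic users can hide what truthful users reveal. Let $N^\star$ be the largest number of distinct truthful report sequences $(y_1,\dots,y_{T-1})$ that one deterministic policy can produce as the type varies.

**Theorem 3.1 (Collapse with a truthful share).** *If $\theta<1$ and $\theta\le1/N^\star$, then $\mathrm{OPT}^{\min}_\theta=\mathrm{OPT}_{\mathrm{nf}}$. Moreover,*
$$N^\star\le\min\{|\mathcal E|,\ k(k+1)^{T-2},\ 2^{|X|-1}\}.$$

*Proof sketch.* We construct one type-independent reporting process that gives every truthful history weight at least $1/N^\star$, whichever slates are shown. Strategic users of each type supply the difference between this process and the reports of their truthful counterparts. Appendix A gives the full proof.

## 4 THE VALUE OF MIXED FEEDBACK ABOVE THE THRESHOLD

We now show that the collapse can fail severely as soon as the share exceeds $1/(k(k+1)^{T-2})$ (Section 4.1), and then examine tightness (Section 4.2).

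### 4.1 Every Equilibrium Can Outperform Both Homogeneous Populations

**Theorem 4.1 (Mixed feedback can force a high value).** *Let $k,T\ge2$ and $N=k(k+1)^{T-2}$. If $T=2$, one may instead take any integer $2\le N\le k$. For every $\theta\in(1/N,1)$ and $\delta\in(0,1)$, there is an instance with $2N+4$ types, strict preferences, a budget $\epsilon>0$, and a reachable zero-regret menu, such that equilibria exist at every share and*
$$\max\{\mathrm{OPT}_{\mathrm{nf}},\ \mathrm{OPT},\ \mathrm{OPT}^{\max}_0\}<\delta,
\qquad
\mathrm{OPT}^{\min}_\theta>1-\theta-\delta .$$
*For $T=2$, the instance has $3N+1$ items.*

*Proof sketch.* Almost all users belong to one *majority* type. Rare *anchor* types suffer large regret unless they receive a safe offer. The majority also takes any safe offer, which leaves the assistant almost nothing. Neither homogeneous population lets the assistant separate these groups.

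We attach a small guessing game with $N$ *hider* types. Each offer has an index, and the assistant profits from hider $j$ when it shows only offers of index $j$. Truthful hiders let it secure a success rate of $\theta$. When $\theta>1/N$, we show that matching this rate in equilibrium requires distinguishing all $N$ truthful report sequences and answering sequence $j$ with index $j$.

The safe offer of index $N$ is a *lure*. The majority likes it much more than the other safe offers, and the anchors like it slightly less. Strategic majority users therefore imitate sequence $N$, and strategic anchors avoid it. Only one light group of truthful anchors remains there, and the budget lets the assistant withhold the lure from that group most of the time. Appendix B gives the full proof.

### 4.2 Tightness

Theorem 3.1, together with Theorem 4.1 for $\delta<(1-\theta)/2$, gives the exact threshold.

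**Corollary 4.2 (Exact threshold).** *Fix $k,T\ge2$ and $\theta\in[0,1)$. The identity $\mathrm{OPT}^{\min}_\theta=\mathrm{OPT}_{\mathrm{nf}}$ holds on every instance if and only if $\theta\le 1/(k(k+1)^{T-2})$.*

The effect does not depend on limited slate capacity. For any $\theta\in(0,1)$, take $T=2$, $N=\lfloor1/\theta\rfloor+1$ and $k=|X|$. The instance then satisfies the source paper's assumptions of strict preferences (A1) and non-binding reachability (A2), and has $O(1/\theta)$ types and items. Since $N^\star\le\min\{|\mathcal E|,|X|\}$ when $T=2$, Theorem 3.1 shows that more than $1/\theta$ of each are necessary.

The size of the gain is also optimal in the class of instances we use.

**Proposition 4.3 (Upper bound).** *If a zero-regret menu is reachable, then $\mathrm{OPT}^{\max}_\theta\le1-\theta+\mathrm{OPT}$.*

*Proof.* Suppose an equilibrium policy has payoff $v$ and regret $r$ on truthful users. Then $\theta r\le\epsilon$. Against a fully truthful population, run this policy with probability $\theta$ and otherwise reveal the zero-regret menu. This is feasible, so $\theta v\le\mathrm{OPT}$. Strategic users contribute at most $1-\theta$. □

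## 5 CONCLUSION AND FUTURE WORK

For $k,T\ge2$, the worst-equilibrium collapse holds on all instances exactly up to a truthful share of $1/(k(k+1)^{T-2})$. Above that share, the two homogeneous benchmarks can both be near zero while every equilibrium has value at least $1-\theta-\delta$.

Our example is a worst-case construction. It depends on $\theta$ and $\delta$, and it uses rare types and a small welfare budget. We have not settled whether the threshold is tight for $k=1$, or what it becomes when truthful reports are noisy.

## A OMITTED PROOFS FOR SECTION 3

*Proof of Theorem 3.1.* **Counting.** A first slate of size $s$ allows at most $s\le2^{s-1}$ truthful reports. A later slate of size $s$ allows at most $s+1\le2^s$, since a truthful user repeats the previous report or names a new item. Slate sizes are at most $k$ and sum to at most $|X|$, and each type produces one sequence. The three bounds follow by induction on the rounds.

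**A common reporting process.** Let $v$ be a history at the start of a round, and let $E(v)$ be the set of types whose truthful reports agree with $v$. Let $n(v)$ be the largest number of truthful continuations through round $T-1$ that a deterministic policy can produce from these types. Then $n(\varnothing)=N^\star$, and $n(v)\ge1$ exactly when $E(v)\neq\varnothing$. Before round $T$, every slate $S$ satisfies
$$n(v)\ge\sum_y n(v,S,y).$$

Let $\nu(y\mid v,S)$ be proportional to $n(v,S,y)$ if $E(v)\ne\varnothing$, and uniform otherwise. Write $\nu(v)$ for the product of these probabilities along $v$. Whenever $E(v)\neq\varnothing$, telescoping gives $\nu(v)\ge n(v)/N^\star\ge\theta$. Hence
$$z_\eta(v):=\frac{\nu(v)-\theta\,\mathbf 1\{\eta\in E(v)\}}{1-\theta}\ge0 .$$
Also $z_\eta(\varnothing)=1$ and $\sum_y z_\eta(v,S,y)=z_\eta(v)$. Let strategic type $\eta$ report $y$ with probability $z_\eta(v,S,y)/z_\eta(v)$, and uniformly if the denominator vanishes.

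**Equilibrium.** Given type $\eta$, the reports along $v$ have total weight
$$\theta\mathbf 1\{\eta\in E(v)\}+(1-\theta)z_\eta(v)=\nu(v).$$
Under every policy the terminal menu is therefore independent of the type, so no feasible policy earns more than $\mathrm{OPT}_{\mathrm{nf}}$. An optimal non-adaptive policy earns this amount and makes all reports optimal, which gives an equilibrium. That policy is also a feasible deviation against every reporting rule, so no equilibrium earns less. □

## B OMITTED PROOFS FOR SECTION 4

We define instances indexed by a small parameter $\xi>0$ and analyze the limits of their equilibria as $\xi\to0$.

### B.1 Construction

Fix $k,T,N,\theta,\delta$ as in Theorem 4.1, and set
$$\alpha=\frac\delta4,\qquad h=\frac{\alpha}{8N},\qquad R=\frac{16}{\theta\alpha},\qquad \kappa=\frac h3\min\{\theta,\ \theta N-1\}.$$

**Probes and labels.** Take disjoint sets $Q_1,\dots,Q_{T-1}$ of $k$ *probe* items each. If $T=2$, take $|Q_1|=N$. A *label* is a sequence that names one probe of $Q_1$ and at most one probe of each later $Q_t$. There are $N$ labels, which we number $1,\dots,N$.

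Each label ranks its named probes first, latest first, followed by the other probes in a fixed order. Revealing $Q_1,\dots,Q_{T-1}$ in turn therefore identifies the label of a truthful user.

**Other items.** For each index $j\le N$ there are two *offers*, $b_j$ and $c_j$. The offers $b_j$ are *safe*. Among them, $b_N$ is the *lure* and the others are *plain*. There is one further item $e$. Define
$$a(x)=\begin{cases}1&x\text{ is a probe},\\-\kappa&x=b_N,\\0&\text{otherwise.}\end{cases}$$

**Types.** Each type has a label, a mass $m$, a regret weight $w$, a ranking, and a loss function $\ell$. Losses appear in parentheses.

| Type | Label | $m$ | $w$ | Ranking and loss |
|---|---|---|---|---|
| Hider $H_j$, $j\le N$ | $j$ | $h$ | $0$ | offers of index $\ne j$ (0) ≻ probes (1) ≻ rest (1) |
| Guard $G_j$, $j\le N$ | $j$ | $0$ | $R$ | offers (0) ≻ probes (1) ≻ rest (1) |
| Majority $P$ | $1$ | $1$ | $0$ | lure (0) ≻ plain ($1-\alpha/2$) ≻ probes (1) ≻ rest (1) |
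| Anchor $W$ | $1$ | $0$ | $R$ | plain (0) ≻ lure (0) ≻ probes (1) ≻ rest (1) |
| Anchor $Z$ | $N$ | $0$ | $\frac1{\theta(1-\alpha)}$ | plain (0) ≻ lure (0) ≻ probes (1) ≻ rest (1) |
| Sink $Y$ | $1$ | $\alpha$ | $2$ | $e$ (0) ≻ probes (1) ≻ rest (1) |

Guards will force the assistant to show some offer. The sink gives the budget an alternative use, which keeps its shadow price away from zero.

Probes are ordered by the type's label. All other groups follow one fixed order that begins $b_1,b_N$. Thus $\{b_1,b_N,e\}$ contains every type's favorite, and it is reachable because $k,T\ge2$. Two consequences of the rankings will be used repeatedly:

- Truthful users with the same label, other than the sink, report identically until an offer appears.
- Truthful $P$ and truthful $W$ report identically until a safe offer appears.

**The instances.** Let $\mathrm{rank}_\eta(x)$ count the items that $\eta$ ranks above $x$, and put
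$$\ell^\xi_\eta(x)=\ell_\eta(x)+\xi\,\mathrm{rank}_\eta(x)+\sqrt\xi\;\mathbf 1\{\eta\text{ is an anchor and }x\text{ is not a plain offer}\}.$$
With $\bar m_\xi=\sum_\eta(m_\eta+\xi)$, define the instance $I_\xi$ by
$$p(\eta)=\frac{m_\eta+\xi}{\bar m_\xi},\qquad U_\eta=1-\xi^2\,\frac{w_\eta+\xi}{m_\eta+\xi}\,\ell^\xi_\eta,\qquad \tilde U_a=\frac{a+\kappa}{1+\kappa},\qquad \epsilon=\frac{\xi^2}{\bar m_\xi}.$$
For small $\xi$, the utilities lie in $[0,1]$ and induce the stated strict rankings. Also $\bar m_\xi\to1+9\alpha/8<2$.

Let $\mathbb E_\eta$ denote expectation over the final item of type $\eta$, averaging over both behaviors. Set
$$V_\xi=\sum_\eta(m_\eta+\xi)\,\mathbb E_\eta[a],\qquad C_\xi=\sum_\eta(w_\eta+\xi)\,\mathbb E_\eta[\ell_\eta^\xi].$$
The welfare constraint is exactly $C_\xi\le1$, and the assistant's payoff is
$$\frac{\kappa+V_\xi/\bar m_\xi}{1+\kappa}.\tag{1}$$
Write $V$ and $C$ for $V_\xi$ and $C_\xi$ at $\xi=0$.

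### B.2 Existence and Passage to the Limit

The instance is built for the share $\theta$. We write $\vartheta$ for the share at which it is played.

**Lemma B.1 (Existence).** *$I_\xi$ has an equilibrium at every share $\vartheta$.*

*Proof.* Let $r$ denote realized regret. Add a third player who secretly chooses $\lambda\in\{0,2/\epsilon\}$ and receives $\lambda(r-\epsilon)$. Give the assistant the unconstrained payoff $\tilde U_a-\lambda r$. Every finite game with perfect recall has a sequential equilibrium (Kreps & Wilson, 1982b). Take one. It satisfies condition (iii).

If $\mathbb E r>\epsilon$, then $\lambda=2/\epsilon$ surely, and the assistant's payoff is negative. The zero-regret menu would do better, so $\mathbb E r\le\epsilon$. If this inequality is strict, then $\lambda=0$ surely. Thus the mean $\bar\lambda$ satisfies $\bar\lambda(\mathbb Er-\epsilon)=0$. Since the policy maximizes $\mathbb E[\tilde U_a]-\bar\lambda\,\mathbb E r$, it is optimal among feasible policies. □

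**Lemma B.2 (Limits).** *Every sequence of equilibria of $I_\xi$ at share $\vartheta$, with $\xi\to0$, has a subsequence converging to a pair $(\pi,\sigma)$ that satisfies the following for some $\lambda\ge0$.*

- **(L1)** *$C\le1$, $\lambda C=\lambda$, and $\pi$ maximizes $V-\lambda C$ given $\sigma$.*
- **(L2)** *Every strategic type minimizes its expected loss $\ell_\eta$ against $\pi$.*
- **(L3)** *If $\lambda\vartheta R>3$, each strategic anchor is at least as likely as truthful $W$ to receive a plain offer.*

*Proof.* Against a fixed reporting rule, the assistant solves a linear program over mixtures of pure policies. Duality gives $\lambda_\xi\ge0$ such that the equilibrium policy maximizes $V_\xi-\lambda_\xi C_\xi$, with $\lambda_\xi C_\xi=\lambda_\xi$. Comparison with the zero-regret menu gives $V_\xi-\lambda_\xi\ge-\kappa\bar m_\xi$, so the multipliers are bounded. Compactness and continuity give a subsequential limit satisfying (L1) and (L2).

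Suppose $\lambda\vartheta R>3$. For small $\xi$, a pure policy that leaves truthful $W$ without a safe offer has $V_\xi-\lambda_\xi C_\xi<2-3$. The zero-regret menu does better. Hence truthful $W$ receives a safe offer surely in the equilibrium of $I_\xi$.

Let $q_\xi$ be the probability that truthful $W$ receives no plain offer, and let $q'_\xi$ be the same probability for a strategic anchor. That anchor can copy truthful $W$'s reports, so
$$\sqrt\xi\,q'_\xi\le\sqrt\xi\,q_\xi+\xi|X|.$$
Divide by $\sqrt\xi$ and pass to the limit. □

### B.3 Scores and the Gain from Withholding Safe Offers

Fix a triple $(\pi,\sigma,\lambda)$ satisfying (L1)–(L3).

**Nodes.** A *node* is a public history. It is a slate node, a report node, or a terminal node. A slate is *supported* if $\pi$ gives it positive probability at its node. A pure policy is *supported* if it always picks supported slates. A node is *on path* if all slates leading to it are supported, whatever the reports.

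A *user* is a type together with a behavior. Its *presence* at a node is the probability of its behavior, $\vartheta$ or $1-\vartheta$, times the product of its report probabilities along the history. It is *present* if this number is positive.

**Scores.** On a terminal menu $B$, a user of type $\eta$ has *score* $m_\eta a(x)-\lambda w_\eta\ell_\eta(x)$, where $x=x^\star(B,\eta)$. The score $V-\lambda C$ of a pure policy is the presence-weighted sum of these scores over its terminal nodes. Let $L=V-\lambda$ be the score of $\pi$.

Let $D_\eta(v)$ be the least expected loss that type $\eta$ can obtain from $v$ against $\pi$. It is an average over children at slate nodes and a minimum over children at report nodes.

The policy $\pi$ is equivalent to a mixture that gives every supported pure policy positive weight. Thus (L1) and (L2) imply:

- **(F1)** Every supported pure policy has score $L$, and no modification raises its score.
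- **(F2)** A strategic user present at an on-path node has expected continuation loss $D_\eta$ there. Any report it makes there with positive probability leaves $D_\eta$ unchanged.

Hider $H_j$ is *caught* if its terminal menu has no offer of index other than $j$. Its loss is the indicator of this event. Put $g=\max\{\alpha-2\lambda,0\}$. Scores obey the following bounds:

- A hider scores at most $h$ if caught, and at most $0$ otherwise.
- Guards and anchors score at most $0$.
- The sink scores at most $g$.
- $P$ scores at most $1$, and at most $0$ if its menu has a safe offer.

To *finish with* a set $O$ of offers means to reveal $O$, a probe if the menu has none, and $e$ if $2\lambda>\alpha$ and $e$ is absent, and then nothing more. This gives the sink the highest score it can still attain.

Call $v$ *open* if a menu with a safe offer can be reached from it through supported slates and some reports. Equivalently, $D_P(v)<1$. Let $\mu(v)$ be the presence of strategic $P$. Let $\omega(v)$ be the sum of regret weight times presence over all anchor users. Finally, let $M_s(v)$ be the total presence-weighted score of strategic $P$ and all anchors when a pure policy $s$ is followed from $v$.

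**Lemma B.3 (No gain from withholding).** *Let $v$ be an on-path node that is open or has $\mu(v)=0$.*

- **(a)** *If its menu has no safe offer, then $\mu(v)\le\lambda\omega(v)$.*
- **(b)** *$M_s(v)\le0$ for every supported $s$.*

*Proof.* Both claims are immediate if $\mu(v)=0$ or the menu has a safe offer. This covers the terminal nodes. Otherwise we use backward induction.

At a report node, (F2) shows that every child with $\mu>0$ is open. Summing over the children gives both claims.

At a slate node with menu $A$, some supported slate $S$ leads to an open child. If $S$ has no safe offer, (a) follows by induction, since slates do not change presences.

Suppose instead that $b_j\in S$. Take a supported pure policy that reaches $v$ and plays $S$ there. Modify it to finish with $\{c_j\}$ if $A$ has no offer, and with $\varnothing$ otherwise. This is feasible. At the root it needs at most three items, and there are at least two rounds. Elsewhere $A$ already contains a probe, an offer, or $e$, so it needs at most two items.

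The new terminal menu has a probe and an offer, but no safe offer. Every offer index in it also occurs in $A\cup S$. Hence hiders who were caught remain caught and score $h$, and other hiders score at least $0$. The scores of guards, the sink and truthful $P$ do not fall. Strategic $P$ gains at least $\mu(v)$, and the anchors lose at most $\lambda\omega(v)$. Now (F1) gives (a).

For (b), consider the child selected by $s$. If it is open, apply induction. If it is not, no safe offer ever appears, so $M_s(v)\le\mu(v)-\lambda\omega(v)\le0$ by (a). □

For $\vartheta\in\{0,\theta,1\}$ the root is open. Otherwise $W$ would have loss $1$ surely, giving $C\ge R>1$.

### B.4 The Homogeneous Populations

**Lemma B.4.** *If $\vartheta\in\{0,1\}$, then $V\le2\alpha$.*

*Proof.* Hiders and the sink have total mass $9\alpha/8$, and $1/R\le\alpha/16$. It therefore suffices to show that $P$ receives no safe offer with probability at most $1/R$. The constraint $C\le1$ gives this bound for $W$. If $\vartheta=1$, then $P$ and $W$ report identically until a safe offer appears, and we are done.

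Let $\vartheta=0$. Follow the play of $P$ until the first node that has a safe offer or is not open. Before this stopping time, each report of $P$ leads to an open node with no safe offer and $\mu>0$. By Lemma B.3(a), an anchor is present there, so it makes the same report with positive probability. Since $D_W=D_Z$, (F2) shows that the report leaves $D_W$ unchanged.

The stopped process $D_W$ is thus a martingale along $P$'s play. It starts at a value at most $1/R$ and equals $1$ at nodes that are not open. Type $P$ can end without a safe offer only by stopping at such a node. □

### B.5 The Mixed Population

From now on, $\vartheta=\theta$.

**Lemma B.5 (Secured score).** *$L\ge\theta Nh+g-2\kappa>g$.*

*Proof.* Reveal $Q_1,\dots,Q_{T-1}$. After the truthful report sequence of label $j$, finish with $\{b_j\}$. After any other sequence, finish with $\{b_1\}$.

Truthful hiders contribute $\theta Nh$, the sink contributes $g$, and guards and anchors contribute $0$. The other users have total mass below $2$ and take items with $a\ge-\kappa$. Apply (L1). The strict inequality follows from the choice of $\kappa$. □

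**Lemma B.6 (Protected users).** *We have $\lambda\theta R\ge4$. Under every supported policy:*

- *all guards and all truthful hiders receive an offer;*
- *truthful $W$, truthful $P$ and the strategic anchors receive a safe offer;*
- *truthful $Z$ receives an offer.*

*Proof.* Suppose $\lambda<\alpha/4$, so that $g>\alpha/2$. Since $C\le1$, the sink misses $e$ with probability at most $1/2$, and so contributes at most $g/2$ to $L$. Truthful $W$, and hence truthful $P$, misses all safe offers with probability at most $1/(\theta R)$. Truthful $P$ therefore contributes at most $1/R$. Lemma B.3(b) at the root now gives
$$L\le Nh+\frac1R+\frac g2\le\frac{3\alpha}{16}+\frac g2<g,$$
contradicting Lemma B.5. Thus $\lambda\ge\alpha/4$, that is, $\lambda\theta R\ge4$.

A pure policy that leaves a truthful guard without an offer, or truthful $W$ without a safe offer, scores at most $2-4<L$. By (F1) it is not supported. Strategic guards and anchors can copy these truthful users, so their loss is zero. The remaining claims follow from the identical reports noted in Appendix B.1. □

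For a supported $s$, let $\chi(s)$ be the total presence of caught hiders at its terminal nodes. By Lemmas B.3(b) and B.6, the users other than hiders contribute at most $g$ in total. Hence $h\chi(s)+g\ge L$, and Lemma B.5 yields
$$\chi(s)\ge\theta N-\frac{2\kappa}h>\max\{1,\ \theta(N-1)\}.\tag{2}$$

**Lemma B.7 (Strategic hiders escape).** *No strategic hider is caught under any supported policy.*

*Proof.* Call a node *covered* if some reporting strategy from it yields an offer with probability one against $\pi$. By Lemma B.6, the root is covered. The same lemma shows that only strategic hiders, strategic $P$ and the sink can be present at an uncovered on-path node.

We first claim that *every hider present at an uncovered on-path slate node has $D=1$ there.* The menu at such a node has no offer. Finishing with $\varnothing$ gives every user present their highest attainable score, which is $h$ for a hider. By (F1), every supported continuation must also give each such hider score $h$ surely. The hider is thus surely caught, and (F2) proves the claim.

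Now suppose $D_{H_j}>0$ at the root. Choose a supported $s$ that, at each slate node with $D_{H_j}>0$, selects a child with $D_{H_j}>0$. At report nodes every child inherits this property. Hence it holds at all nodes consistent with $s$.

We show that under $s$, no hider $H_i$ with $i\ne j$ leaves the covered nodes. Supported slates preserve coveredness, so leaving would require a report from a covered node $u$ to an uncovered one. The hider must then be strategic, and the claim and (F2) give $D_{H_i}(u)=1$. Consequently, every offer in every menu reachable from $u$ under $\pi$ has index $i$. Since $u$ is covered, $H_j$ can guarantee such an offer. Thus $D_{H_j}(u)=0$, a contradiction.

A covered terminal node with $D_{H_j}>0$ has an offer of index $j$, so $H_i$ is not caught there. Only $H_j$ can therefore be caught under $s$. This gives $\chi(s)\le1$, contradicting (2). □

**Lemma B.8 (Forced elicitation).** *Under every supported $s$, the truthful hiders $H_1,\dots,H_N$ reach distinct round-$T$ slate nodes $v_1,\dots,v_N$, whose menus contain no offer. Every offer revealed at $v_j$ has index $j$. The first slate contains a probe.*

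*Proof.* By Lemma B.7, $\chi(s)$ is $\theta$ times the number of caught truthful hiders. By (2), all $N$ are caught. Each also receives an offer, so $H_j$'s terminal menu has at least one offer and only offers of index $j$. These menus differ, so the nodes $v_j$ are distinct.

The histories of the truthful hiders form a tree of depth $T-1$ with $N$ leaves. Its root has at most $k$ children, and its other internal nodes have at most $k+1$. If $N=k(k+1)^{T-2}$, all these bounds are attained. If $T=2$, the root is the only internal node and has $N$ children. In both cases every internal node has at least two children.

Each slate that a truthful hider sees before round $T$ is therefore seen by another truthful hider. It cannot contain an offer, since one of the two would then escape. Finally, the first slate has at least two items and no offer, so it contains a probe. □

**Lemma B.9 (High value).** *$V\ge(1-\theta)(1-\alpha)$.*

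*Proof.* **Step 1: The majority can obtain the lure.** Under every supported policy, truthful $Z$ accompanies truthful $H_N$ to $v_N$. The only safe offer it can receive is thus the lure. Its contribution to $C$ is $\Pr[\text{no lure}]/(1-\alpha)$, so it receives the lure with probability at least $\alpha$. Strategic $P$ can copy it. Hence $D_P\le1-\alpha$ at the root.

Let $s$ choose, at every slate node, a supported slate that minimizes $D_P$. By (F2), $D_P$ never increases along strategic $P$'s play under $s$. Every item other than the lure has loss at least $1-\alpha/2$ for $P$. So strategic $P$ always receives the lure under $s$.

**Step 2: The whole strategic majority reaches $v_N$.** Let $v$ be a node consistent with $s$, with $\mu(v)>0$, at which $s$ reveals a safe offer for the first time along the history. Suppose no truthful hider is present at $v$. Then $v$ is not the root, so its menu has a probe, and it is feasible to finish with $\{b_1\}$ there.

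This modification raises strategic $P$'s score from $-\kappa$ to $0$. Strategic hiders scored at most $0$ by Lemma B.7, and now score at least $0$. Truthful $P$, guards and anchors scored at most $0$, and now score $0$. The sink's score does not fall. This contradicts (F1).

Some truthful hider is therefore present at $v$. Lemma B.8 gives $v=v_j$ for some $j$, and $j=N$ because $P$ receives the lure. Every play of strategic $P$ passes through such a node, so $\mu(v_N)=1-\theta$.

**Step 3: Only one anchor user reaches $v_N$.** Under every supported policy, truthful $W$ reaches $v_1\ne v_N$ and receives a safe offer, which must be the plain offer $b_1$. By (L3), strategic anchors also receive a plain offer surely. They are thus absent from $v_N$, where all offers have index $N$. Only truthful $Z$ remains, and $\omega(v_N)=1/(1-\alpha)$.

**Step 4: Conclusion.** The node $v_N$ is open and its menu has no safe offer. Lemma B.3(a) gives $\lambda\ge(1-\theta)(1-\alpha)$. Finally, $V=L+\lambda\ge\lambda$ by Lemma B.5. □

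### B.6 Proof of Theorem 4.1

Appendix B.1 gives the structural properties of $I_\xi$, and Lemma B.1 gives existence.

At shares $0$ and $1$, Lemmas B.2 and B.4 with (1) show that the best equilibrium payoff has limit superior at most $\kappa+2\alpha<\delta$ as $\xi\to0$. This bounds $\mathrm{OPT}^{\max}_0$ and $\mathrm{OPT}$, and hence also $\mathrm{OPT}_{\mathrm{nf}}$.

At share $\theta$, the payoff (1) is at least $V_\xi/\bar m_\xi$. Lemmas B.2 and B.9 therefore give
$$\liminf_{\xi\to0}\mathrm{OPT}^{\min}_\theta\ \ge\ \frac{(1-\theta)(1-\alpha)}{1+9\alpha/8}\ \ge\ 1-\theta-3\alpha\ >\ 1-\theta-\delta .$$
Thus $I_\xi$ satisfies the theorem for all sufficiently small $\xi>0$. □
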